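\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Ls}{L_{\rm sum}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\bB}{\mathbf B}

\title{\textbf{Entropy Costs a Factor $\sqrt d$ in Wasserstein Coordinate Descent under the Polyak--{\L}ojasiewicz Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

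\begin{document}
\maketitle

\begin{abstract}
Xu and Li showed that random coordinate descent on the Wasserstein space has iteration complexity $\mathcal O(\frac{\Ls}{m}\ln\frac1\epsilon)$ under the $m$-Polyak--{\L}ojasiewicz (PL) condition, where $\Ls$ is the sum of the coordinate smoothness constants. Their proximal variant, RWCP, requires the regularizer to be smooth as well, which excludes the entropy. We determine how far their bound extends to a potential energy plus entropy, for which PL is the logarithmic Sobolev inequality. We construct smooth potentials on $\R^d$ on which RWCP needs $\widetilde\Omega(\sqrt d\,\Ls/m)$ iterations, for every order of the coordinates and all step sizes up to $1/L_i$. Exact coordinate minimization obeys the same lower bound, although it attains $\Ls/m$ under strong convexity. We then prove an upper bound for RWCP that matches up to logarithms from a warm start, with no assumption on mixed derivatives. If the potential has bounded derivatives of orders $2,\dots,r$ along each axis, the sharp loss is $d^{1/r}$. The same results identify, up to logarithms, the worst-case relaxation time of the random-scan Gibbs sampler in these classes.
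\end{abstract}

\section{Introduction}
Many problems in sampling, statistical physics and mean-field learning ask for the minimizer of a composite functional on the space of probability measures:
\begin{equation}\label{eq:problem}
\min_{\mu\in\mathcal P_2(\R^d)}E[\mu]:=G[\mu]+\Psi[\mu]\,.
\end{equation}
The basic example is the free energy, in which
\begin{equation}\label{eq:free}
G[\mu]=\int V\,d\mu\,,\qquad \Psi[\mu]=\int\mu\ln\mu\,dx\,.
\end{equation}
Its minimizer is the measure $\pi\propto e^{-V}$.

In Euclidean space, random coordinate descent lowers the cost of gradient descent from $dL/m$ to $\Ls/m$ partial derivatives per digit of accuracy. Here $L$ is the global smoothness constant, $L_i$ is the smoothness constant along the $i$-th axis, and $\Ls=\sum_iL_i$. The parameter $m$ may be a strong convexity constant~\cite{N12} or only a Polyak--{\L}ojasiewicz (PL) constant~\cite{KNS16}. Xu and Li~\cite{XL26} carried this theory over to $\mathcal P_2(\R^d)$, using pushforward maps that move a single coordinate. Their Random Wasserstein Coordinate Proximal-Gradient method (RWCP) solves~\eqref{eq:problem} in
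\begin{equation}\label{eq:XL}
\mathcal O\Big(\frac{\sum_i(L_i+H_i)}{m}\ln\frac1\epsilon\Big)
\end{equation}
iterations under either hypothesis, where $L_i$ and $H_i$ are the coordinate smoothness constants of $G$ and $\Psi$.

The entropy has $H_i=\infty$, since collapsing one coordinate makes it infinite. Thus~\eqref{eq:XL} says nothing about~\eqref{eq:free}. There are two reasons to expect that the $H_i$ can simply be deleted in this case. First, the full proximal-gradient method needs no smoothness of the entropy~\cite{SKL20}. Second, exact coordinate minimization of the free energy is the Gibbs sampler, and it attains the complexity $\Ls/m$ when $V$ is $m$-strongly convex~\cite{ALZ24,P26}. Does the PL guarantee survive in the same form?

We show that it does not, and we find the size of the loss. Throughout, we write
\[
\kappa:=\Ls/m\,,\qquad \ell:=\ln(e\kappa)\,.
\]

\paragraph{Contributions.}
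Suppose that $V$ has bounded derivatives of orders $2,\dots,r$ along each axis. The case $r=2$ is the coordinate-wise smoothness of~\cite{XL26}.
\begin{itemize}
\item \textbf{Lower Bound:} We construct an $m$-PL free energy on which RWCP needs $\Omega((d/\ell)^{1/r}\kappa)$ iterations to reach a constant accuracy (Theorem~\ref{thm:lower}). The coordinates and step sizes may be chosen adaptively. The initial measure is at most $2\pi$, and every one-dimensional conditional of $\pi$ is strongly log-concave with condition number at most $3$. On this example, RWCP gains at most a logarithmic factor over the full-gradient method.

\item \textbf{Matching Upper Bound:} On every $m$-PL free energy of this class, RWCP halves the expected $\chi^2$-divergence to $\pi$ within $\mathcal O(d^{1/r}\ell\,\kappa)$ iterations (Theorem~\ref{thm:upper}). The proof rests on a new coordinate-wise Poincar\'e inequality, which uses neither convexity nor a bound on any mixed derivative of $V$.

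\item \textbf{Gibbs Sampling:} The same two bounds hold for the relaxation time of the random-scan Gibbs sampler (Corollary~\ref{cor:gibbs}). For $r=2$ and $L_i,m$ of constant order, its worst-case value is $d^{3/2}$ up to logarithms. Under strong log-concavity it is of order $d$.
\end{itemize}

Table~\ref{tab:rates} compares these bounds with the known ones. Strong convexity and PL give the same guarantee for smooth objectives, but they separate once the entropy is present.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Coordinate updates needed for a fixed small accuracy, from an initial error of order one (measured in $\chi^2$ in the last two rows). The notation $\widetilde\Theta$ hides powers of $\ell$.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Objective & $m$-strongly convex & $m$-PL\\
\midrule
Coordinate-wise smooth & $\mathcal O(\kappa)$ \cite{XL26} & $\mathcal O(\kappa)$ \cite{XL26}\\
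Free energy, $r=2$ & $\mathcal O(\kappa)$, Gibbs \cite{ALZ24,P26} & $\widetilde\Theta(\sqrt d\,\kappa)$, RWCP and Gibbs (new)\\
Free energy, $r>2$ & $\mathcal O(\kappa)$, Gibbs \cite{ALZ24,P26} & $\widetilde\Theta(d^{1/r}\kappa)$, RWCP and Gibbs (new)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the assumptions and analyzes one step of RWCP. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and the upper bound. The lemmas are proved in the appendices.

\subsection{Related Work}
\begin{itemize}
\item \textbf{Proximal and Coordinate Methods in Wasserstein Space:}
The proximal treatment of the entropy goes back to~\cite{JKO98}, and the forward-backward scheme was analyzed for convex potentials in~\cite{SKL20}. Coordinate versions on products of Wasserstein spaces appear in~\cite{YCY24}. The algorithm studied here, which acts on one joint distribution, is due to Xu and Li~\cite{XL26}. They prove upper bounds for smooth $\Psi$ and do not consider lower bounds.

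\item \textbf{Gibbs Sampling:}
Ascolani, Lavenant and Zanella~\cite{ALZ24} proved sharp entropy contraction under strong log-concavity and coordinate-wise smoothness. Power~\cite{P26} extended it to non-uniform scans, with contraction factor $1-m/\Ls$. Beyond log-concavity, the closest work is that of Goyal, Deligiannidis and Kantas~\cite{GDK25}, who derive conductance bounds from Poincar\'e and log-Sobolev inequalities. Under the usual Poincar\'e inequality, and with conditionals that are Lipschitz in total variation, their random-scan conductance bound scales as $(d\ln d)^{-3}$. Their regularity hypothesis concerns the interaction between coordinates, whereas ours concerns one axis at a time. Kook and Vempala~\cite{KV26} bound the spectral gap of coordinate hit-and-run on a convex body in terms of its Poincar\'e constant. Like ours, their proof uses analysis in place of conductance.

\item \textbf{Mixture Distributions:}
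Our example is a mixture of two product measures. We bound its log-Sobolev constant by the mean-difference and transport method of Chafa\"i and Malrieu~\cite{CM10} and Menz and Schlichting~\cite{MS14}. Qin~\cite{Q26} bounds the Gibbs spectral gap of a mixture from below through the overlap of its components. The example is designed so that coordinate updates are limited by this overlap, while the log-Sobolev constant is polynomially larger.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
We fix an integer $r\ge2$. The letters $c,C$ denote positive constants that depend only on $r$ and may change from line to line. We identify measures with their Lebesgue densities, and write $x_{-i}$ for $x$ with its $i$-th entry removed.

\subsection{The Free Energy and the PL Condition}
Normalize $V$ so that $\pi=e^{-V}$ is a probability density. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. If $\mu=f\pi$, then
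\[
E[\mu]=\int f\ln f\,d\pi\ \le\ \chi^2[\mu]:=\|f\|^2-1=\Var_\pi(f)\,,\qquad \min E=E[\pi]=0\,,
\]
and the Wasserstein gradient is $\nabla_{\mathbb W}E[\mu]=\nabla\ln f$.

\begin{assumption}[Coordinate-wise smoothness of order $r$]\label{asp:smooth}
$V\in C^r(\R^d)$, and $|\partial_i^nV|\le L_i^{n/2}$ for $1\le i\le d$ and $2\le n\le r$.
\end{assumption}

The $m$-PL condition reads $E[\mu]\le\frac1{2m}\int|\nabla_{\mathbb W}E[\mu]|^2d\mu$. Substituting $f=g^2/\|g\|^2$ turns it into the log-Sobolev inequality, which we state in its usual form.

\begin{assumption}[$m$-PL condition]\label{asp:PL}
For every smooth, bounded, Lipschitz function $g$,
\[
\Ent_\pi(g^2):=\int g^2\ln\frac{g^2}{\|g\|^2}\,d\pi\le\frac2m\|\nabla g\|^2\,.
\]
\end{assumption}

We use two standard facts~\cite[Chapter 5]{BGL14}. Assumption~\ref{asp:PL} implies Gaussian tails for $\pi$ and the Poincar\'e inequality $m\Var_\pi(g)\le\|\nabla g\|^2$. It holds whenever $\nabla^2V\succeq mI$ (the Bakry--\'Emery criterion).

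\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{asp:smooth} and~\ref{asp:PL}:
\begin{itemize}
\item[(a)] $\int e^{t\partial_iV}d\pi\le e^{L_it^2/2}$ for all $t\in\R$;
\item[(b)] $m\le L_i$ for all $i$, and hence $\kappa\ge d$;
\item[(c)] $\pi$ is bounded and $V\in L^2(\pi)$.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:basic}. In particular, $V$, $(\partial_iV)^2$ and $|x|^2$ are $\mu$-integrable whenever $\chi^2[\mu]<\infty$.

\subsection{Coordinate Updates}
For the free energy, the RWCP step of~\cite{XL26} along coordinate $i$, with step size $1/\eta$, sends $\mu$ to $\nu=(\Id+Te_i)_\#\mu$, where
\begin{equation}\label{eq:step}
T\in\arg\min_{T\in L^2(\mu)}\Big\{\int\Big(T\,\partial_iV+\frac\eta2T^2\Big)d\mu+\Psi[(\Id+Te_i)_\#\mu]\Big\}\,.
\end{equation}
The descent lemma of~\cite{XL26} needs $H_i<\infty$. We replace it by the following estimate, proved in Appendix~\ref{app:step}.

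\begin{proposition}[Coordinate-wise descent in $\chi^2$]\label{prop:step}
Let Assumptions~\ref{asp:smooth} and~\ref{asp:PL} hold, let $\mu=f\pi$ with $f\in L^2(\pi)$, and let $\eta\ge L_i$. Then~\eqref{eq:step} has a minimizer. For every minimizer, $\nu=h\pi$ with $h\in L^2(\pi)$, and
\begin{equation}\label{eq:dissip}
\|f\|^2-\|h\|^2\ge\|f-h\|^2\,.
\end{equation}
If $\eta=2L_i$, then $h$ has a weak derivative $\partial_ih\in L^2(\pi)$, and
\begin{equation}\label{eq:dissip2}
\|f\|^2-\|h\|^2\ge\|f-h\|^2+\frac1{9L_i}\|\partial_ih\|^2\,.
\end{equation}
\end{proposition}

Our lower bound applies to every method that moves one coordinate at a time and satisfies~\eqref{eq:dissip}.

\begin{definition}[Dissipative coordinate sequence]\label{def:dissip}
A sequence of probability measures $\mu_k=f_k\pi$, with $f_k\in L^2(\pi)$, is a \emph{dissipative coordinate sequence} if for every $k$ the pair $(f,h)=(f_k,f_{k+1})$ satisfies~\eqref{eq:dissip}, and $x_{-i_k}$ has the same law under $\mu_k$ and $\mu_{k+1}$ for some index $i_k$.
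\end{definition}

The definition covers the following methods, under any rule for choosing $i_k$.
\begin{itemize}
\item \textbf{RWCP} with any parameters $\eta_k\ge L_{i_k}$, by Proposition~\ref{prop:step}.
\item \textbf{Exact coordinate minimization (Gibbs update).} Here $h=P_if:=\mathbb E_\pi[f\mid x_{-i}]$, and~\eqref{eq:dissip} is an equality because $P_i$ is an orthogonal projection.
\item \textbf{Lazy Metropolis-within-Gibbs updates.} Here $h=Pf$ for a self-adjoint $P$ with $0\preceq P\preceq I$. Thus $\langle f-h,h\rangle\ge0$, which is equivalent to~\eqref{eq:dissip}.
\end{itemize}
Some restriction on the updates is necessary. The Knothe--Rosenblatt map carries any density to $\pi$ in $d$ unrestricted coordinate pushforwards.

\section{A Lower Bound for Coordinate Methods}\label{sec:lower}
The example adds a small, rapidly oscillating ripple to each coordinate of a Gaussian, and then mixes over the common sign of the ripples. Let $\gamma$ be the standard Gaussian density on $\R^d$, and let $a_0\in(0,\frac12]$ be a small constant depending on $r$. For an amplitude $a\in[d^{-1/2},a_0]$, set
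\begin{equation}\label{eq:param}
\omega:=(a_0/a)^{1/r}\ge1\,,\qquad b:=da^2\ge1\,,\qquad S(x):=\sum_{i=1}^da\sin(\omega x_i)\,.
\end{equation}
The function $\Lambda(t):=\ln\int e^{tS}d\gamma$ is even, and $\pi_t:=e^{tS-\Lambda(t)}\gamma$ is a product probability measure. Our target is
\begin{equation}\label{eq:example}
\pi:=\tfrac12(\pi_1+\pi_{-1})=e^{-\Lambda(1)}\cosh(S)\,\gamma\,,\qquad V(x)=\tfrac12|x|^2-\ln\cosh S(x)+\text{const}\,.
\end{equation}
All derivatives of $\ln\cosh$ of positive order are bounded. By the chain rule, $|\partial_i^n\ln\cosh S|\le Ca\omega^n\le Ca_0$ for $1\le n\le r$. We fix $a_0$ so that this bound is at most $\frac12$. Then $\frac12\le\partial_i^2V\le\frac32$, and Assumption~\ref{asp:smooth} holds with $L_i=2$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is $c>0$ with the following property. If $e^{-cd}\le m\le c$, then $a$ can be chosen so that~\eqref{eq:example} satisfies Assumption~\ref{asp:smooth} with $L_i=2$ and Assumption~\ref{asp:PL} with constant $m$, and every dissipative coordinate sequence starting from $\mu_0=\pi_1\le2\pi$ obeys
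\begin{equation}\label{eq:lower}
E[\mu_k]-\min E\ge\frac18\qquad\text{for all}\quad k\le c\,\Big(\frac d\ell\Big)^{1/r}\frac{\Ls}{m}\,.
\end{equation}
\end{theorem}

The proof rests on two lemmas, both proved in Appendix~\ref{app:lower}. They involve the quantity
\[
\tau:=e^{\Lambda(1)}/\sqrt b\,,
\]
which measures the barrier between the two components.

\begin{lemma}[A slow observable]\label{lem:slow}
Let $\varphi:=\tanh S$ and $\varphi_i:=\tanh(S-a\sin(\omega x_i))$. Then
\[
\|\varphi\|^2\ge1-\frac C\tau\,,\qquad\|\varphi-\varphi_i\|^2\le\frac C{d\tau}\,.
\]
\end{lemma}

\begin{lemma}[PL constant of the example]\label{lem:LSI}
There is $C_1\ge1$, depending only on $r$, such that for all smooth, bounded, Lipschitz $g$,
\[
\Ent_\pi(g^2)\le\Big(6+C_1\frac\tau{\omega^2}\Big)\|\nabla g\|^2\,.
\]
\end{lemma}

The factor $\omega^2$ between the two lemmas causes the loss. Reversing a ripple requires moving mass only over a distance of order $1/\omega$, so the Wasserstein gradient flow does it at rate $\omega^2$. A coordinate update can at best equilibrate each line once, however short this distance is.

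\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Choice of the amplitude.}
For small $c$, the hypothesis forces $d$ to be large. The ratio $\tau/\omega^2$ is continuous in $a$, and $\Lambda(1)$ lies between a positive constant times $b$ and $b/2$; see~\eqref{eq:Lambda}. So the ratio is at most $2$ at $a=d^{-1/2}$, and it is exponentially large in $d$ at $a=a_0$. We can therefore choose $a$ with
\[
\frac\tau{\omega^2}=\frac1{C_1m}\,.
\]
Since $m\le\frac16$, Lemma~\ref{lem:LSI} gives Assumption~\ref{asp:PL}. Next, $\omega^2=(a_0^2d/b)^{1/r}\le\sqrt d$ and $b\le d$, so $e^{\Lambda(1)}=\tau\sqrt b\le d/m$. Hence $b\le C\ell$, and
\begin{equation}\label{eq:dtau}
d\tau=\frac{d\,\omega^2}{C_1m}\ge\frac1C\Big(\frac d\ell\Big)^{1/r}\kappa\,.
\end{equation}
Also $\tau\ge1/(C_1m)$ is large, so $\|\varphi\|^2\ge\frac34$ by Lemma~\ref{lem:slow}.

\textbf{Evolution of the observable.}
We have $f_0=e^S/\cosh S=1+\varphi$, so $\int\varphi\,d\pi=0$ and $\int\varphi\,d\mu_0=\|\varphi\|^2\ge\frac34$. Summing~\eqref{eq:dissip} gives $\sum_t\|f_t-f_{t+1}\|^2\le\|f_0\|^2-1\le1$. The function $\varphi_{i_t}$ depends only on $x_{-i_t}$, so $\langle f_t-f_{t+1},\varphi_{i_t}\rangle=0$. By Cauchy--Schwarz and Lemma~\ref{lem:slow},
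\[
\Big|\int\varphi\,d\mu_0-\int\varphi\,d\mu_k\Big|=\Big|\sum_{t<k}\langle f_t-f_{t+1},\varphi-\varphi_{i_t}\rangle\Big|\le\sqrt{\frac{Ck}{d\tau}}\,.
\]
By~\eqref{eq:dtau}, this is at most $\frac14$ in the range~\eqref{eq:lower}. Since $|\varphi|\le1$, we get $\int|\mu_k-\pi|\,dx\ge\frac12$. Pinsker's inequality $E[\mu]\ge\frac12(\int|\mu-\pi|\,dx)^2$ completes the proof.
\end{proof}

The example bears on two further conclusions of~\cite{XL26}.
\begin{itemize}
\item \textbf{Stationary points.} Deleting the $H_i$ from their non-convex bound would give a squared gradient norm of at most $C\Ls E[\mu_0]/k\le Cd/k$ within $k$ steps. Take $r=2$ and $m=c$. By PL and~\eqref{eq:lower}, the squared gradient norm stays at least $m/4$ for $\Omega(d^{3/2}/\sqrt{\ln d})$ steps. So this extension fails too.

\item \textbf{Gain over the full gradient.} The Hessian of~\eqref{eq:example} is a diagonal matrix with entries in $[\frac12,\frac32]$ minus $\sech^2(S)\nabla S\nabla S^\top$. The global smoothness constant thus satisfies $b\omega^2-1\le L\le3b\omega^2$, with the lower bound obtained at $x=0$. The predicted gain $dL/\Ls$ is then at least $cd^{1/r}$ for large $d$. However, the full proximal-gradient method reaches accuracy below $\frac18$ in $\mathcal O(L/m)$ steps (see the end of Appendix~\ref{app:step}). Counting each as $d$ coordinate updates, its cost is $\mathcal O(b\,d\tau)$, while RWCP needs $\Omega(d\tau)$. The actual gain is at most $\mathcal O(\ell)$.
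\end{itemize}

\section{A Matching Upper Bound for RWCP}\label{sec:upper}
We now show that the loss is never much larger than in Theorem~\ref{thm:lower}. Algorithm~\ref{alg:rwcp} is the method of~\cite{XL26}, with $H_i$ replaced by $0$ in the choice of parameters.

\begin{algorithm}[htb]
\caption{RWCP for the free energy}\label{alg:rwcp}
\begin{algorithmic}[1]
\State \textbf{Input:} a measure $\mu_0$ with $\chi^2[\mu_0]<\infty$, and the constants $L_1,\dots,L_d$.
\For{$k=0,1,\dots$}
\State Draw $i_k=i$ with probability $p_i=L_i/\Ls$.
\State Solve~\eqref{eq:step} for $T_k$, with $\mu=\mu_k$, $i=i_k$ and $\eta=2L_{i_k}$.
\State Set $\mu_{k+1}=(\Id+T_ke_{i_k})_\#\mu_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{asp:smooth} and~\ref{asp:PL}, the iterates of Algorithm~\ref{alg:rwcp} satisfy
\[
\mathbb E\big[E[\mu_k]-\min E\big]\le\mathbb E\big[\chi^2[\mu_k]\big]\le\Big(1-\frac{c\,m}{d^{1/r}\,\ell\,\Ls}\Big)^k\chi^2[\mu_0]\,.
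\]
Thus $\mathcal O\big(d^{1/r}\ell\,\frac{\Ls}m\ln\frac{\chi^2[\mu_0]}\epsilon\big)$ iterations give an expected optimality gap of at most $\epsilon$.
\end{theorem}

The instance of Theorem~\ref{thm:lower} has $\chi^2[\mu_0]\le1$. At constant accuracy, the two theorems therefore differ by a factor $\mathcal O(\ell^{1+1/r})$.

The difficulty in the proof is that~\eqref{eq:dissip2} controls one derivative of each of $d$ different functions, whereas PL requires all $d$ derivatives of a single function. The next lemma, proved in Appendix~\ref{app:upper}, passes from the first kind of information to a variance bound.

\begin{lemma}[Coordinate-wise Poincar\'e inequality]\label{lem:poincare}
Let Assumptions~\ref{asp:smooth} and~\ref{asp:PL} hold. Let $u,h_1,\dots,h_d\in L^2(\pi)$, where each $h_i$ has a weak derivative $\partial_ih_i\in L^2(\pi)$. Then
\[
\Var_\pi(u)\le\frac{C\,d^{1/r}\ell}{m}\,\cD(u,h)\,,\qquad\cD(u,h):=\sum_{i=1}^d\Big(L_i\|u-h_i\|^2+\|\partial_ih_i\|^2\Big)\,.
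\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mu_k=f\pi$, and let $h_i\pi$ be the next iterate when coordinate $i$ is drawn. By~\eqref{eq:dissip2} and Lemma~\ref{lem:poincare},
\[
\chi^2[\mu_k]-\mathbb E\big[\chi^2[\mu_{k+1}]\mid\mu_k\big]=\sum_i\frac{L_i}{\Ls}\big(\|f\|^2-\|h_i\|^2\big)\ge\frac{\cD(f,h)}{9\Ls}\ge\frac{c\,m}{d^{1/r}\ell\,\Ls}\,\chi^2[\mu_k]\,.
\]
Take expectations and iterate.
\end{proof}

The random-scan Gibbs sampler with probabilities $p$ has Markov operator $\sum_ip_iP_i$. Its relaxation time is $t_{\rm rel}(p)=\sup_u\Var_\pi(u)/\sum_ip_i\|u-P_iu\|^2$, over non-constant $u\in L^2(\pi)$.

\begin{corollary}[Gibbs sampler]\label{cor:gibbs}
Under Assumptions~\ref{asp:smooth} and~\ref{asp:PL}, the choice $p_i=L_i/\Ls$ gives $t_{\rm rel}(p)\le Cd^{1/r}\ell\,\kappa$. For the targets of Theorem~\ref{thm:lower}, every $p$ gives $t_{\rm rel}(p)\ge c(d/\ell)^{1/r}\kappa$.
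\end{corollary}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:poincare} with $h_i=P_iu$, so that $\partial_ih_i=0$. For the second, take $u=\varphi$. Since $\|\varphi-P_i\varphi\|\le\|\varphi-\varphi_i\|$, the claim follows from Lemma~\ref{lem:slow} and~\eqref{eq:dtau}.
\end{proof}

\section{Conclusion}
The PL theory of RWCP extends to the entropy, at the price of a factor $\sqrt d$ that is sharp up to logarithms. More smoothness along the axes lowers this factor to $d^{1/r}$, but no finite order of smoothness removes it. Changing the sampling rule does not help, and neither does minimizing exactly along each coordinate.

Three questions remain open. The two bounds differ by a factor $\ell^{1+1/r}$. The upper bound starts from $\chi^2[\mu_0]$, and we have not shown that the energy gap itself contracts at this rate, which would matter for cold starts. Finally, the lower bound concerns the methods of Definition~\ref{def:dissip}, so it does not exclude faster coordinate methods based on momentum or over-relaxation.

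\appendix

\section{Main Proofs for the Lower and Upper Bounds}

\subsection{Proofs for the Lower Bound}\label{app:lower}
Let $\psi(z)=a\sin(\omega z)$, let $\gamma_1$ be the standard Gaussian density on $\R$, and let $q_t\propto e^{t\psi}\gamma_1$, so that $\pi_t=q_t^{\otimes d}$. For $|t|\le1$ we have $e^{-1}\le q_t/\gamma_1\le e$. Under $\gamma_1$, the function $\psi$ is centered, with variance $\frac{a^2}2(1-e^{-2\omega^2})\ge\frac25a^2$. Hence $\Lambda''(t)=d\Var_{q_t}(\psi)\in[cb,b]$. Since $\Lambda(0)=\Lambda'(0)=0$, the function $\Lambda$ increases on $[0,1]$, and
\begin{equation}\label{eq:Lambda}
cbt^2\le\Lambda(t)\le bt^2/2\qquad(|t|\le1)\,.
\end{equation}
By the Berry--Esseen theorem, the distribution function of $S$ under $\gamma$ is uniformly within $C/\sqrt d$ of that of a Gaussian with variance at least $\frac25b$. As $b\le d$, every interval of length one has probability at most $C/\sqrt b$. Summing over such intervals gives
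\begin{equation}\label{eq:anti}
\int e^{-|S|/2}\,d\gamma\le C/\sqrt b\,.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
By~\eqref{eq:example} and~\eqref{eq:anti},
\[
1-\|\varphi\|^2=\int\sech^2(S)\,d\pi=e^{-\Lambda(1)}\int\sech(S)\,d\gamma\le\frac{C}{\tau b}\le\frac C\tau\,.
\]
Since $|\psi|\le a\le1$, the mean value theorem gives $|\varphi-\varphi_i|\le Ca\sech^2(S)$. Therefore $\|\varphi-\varphi_i\|^2\le Ca^2/(\tau b)=C/(d\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:LSI}]
We transport $\pi_{-1}$ to $\pi_1$ along the curve $\pi_t$.

\medskip\noindent\textbf{(a) The velocity is small.}
For $|t|\le1$, let $\bar\psi_t=\int\psi\,dq_t$, and define $v_t$ by
\[
v_t(z)q_t(z)=\int_z^\infty(\psi-\bar\psi_t)\,q_t\,dy=-\int_{-\infty}^z(\psi-\bar\psi_t)\,q_t\,dy\,.
\]
Then $\partial_tq_t=-(v_tq_t)'$. We claim that $|v_t|\le Ca/\omega$.

The function $(\psi-\bar\psi_t)q_t/\gamma_1$ has the same period as $\psi$ and is bounded by $Ca$. So it equals $F'+\theta$, where $\theta$ is its average over a period and $F$ is periodic with $|F|\le Ca/\omega$. For $z\ge0$, integration by parts and the monotonicity of $\gamma_1$ give
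\[
\Big|\int_z^\infty F'\gamma_1\,dy\Big|\le2\sup|F|\,\gamma_1(z)\le\frac{Ca}\omega\gamma_1(z)\,.
\]
The same bound holds for the integral over $(-\infty,z]$ when $z\le0$. Since $\int(F'+\theta)\gamma_1\,dy=0$, these two bounds at $z=0$ give $|\theta|\le Ca/\omega$. The claim now follows from $\int_{|z|}^\infty\gamma_1\,dy\le C\gamma_1(z)$ and $\gamma_1\le eq_t$.

\medskip\noindent\textbf{(b) The difference of the means.}
Integration by parts gives $\frac d{dt}\int g\,d\pi_t=\int\sum_iv_t(x_i)\,\partial_ig\,d\pi_t$. By (a), the vector $(v_t(x_i))_i$ has length at most $C\sqrt b/\omega$. With $w:=\int_{-1}^1\pi_t\,dt$, Cauchy--Schwarz yields
\[
\Big(\int g\,d\pi_1-\int g\,d\pi_{-1}\Big)^2\le\frac{Cb}{\omega^2}\Big(\int|\nabla g|\,w\,dx\Big)^2\le\frac{Cb}{\omega^2}\|\nabla g\|^2\int\frac{w^2}\pi\,dx\,.
\]
Since $\cosh S\ge\frac12e^{|S|}$,
\[
\int\frac{w^2}\pi\,dx\le2e^{\Lambda(1)}\iint_{[-1,1]^2}I(s,t)\,ds\,dt\,,\qquad I(s,t):=e^{-\Lambda(s)-\Lambda(t)}\int e^{(s+t)S-|S|}\,d\gamma\,.
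\]
By symmetry, it suffices to consider $s+t\ge0$ and $s\le t$. There are three cases.
\begin{itemize}
\item If $s+t\le\frac12$, then $I\le Cb^{-1/2}e^{-cb(s^2+t^2)}$ by~\eqref{eq:Lambda} and~\eqref{eq:anti}.
\item If $\frac12<s+t\le1$, then $t>\frac14$ and $I\le e^{-\Lambda(t)}\le e^{-cb}$.
\item If $s+t>1$, then $t>\frac12$ and $0<s+t-1\le s$. The integral in $I$ is at most $e^{\Lambda(s+t-1)}\le e^{\Lambda(s)}$, so again $I\le e^{-\Lambda(t)}\le e^{-cb}$.
\end{itemize}
Thus $\iint I\le Cb^{-3/2}$, so $\int w^2/\pi\,dx\le C\tau/b$ and
\begin{equation}\label{eq:meandiff}
\Big(\int g\,d\pi_1-\int g\,d\pi_{-1}\Big)^2\le\frac{C\tau}{\omega^2}\|\nabla g\|^2\,.
\end{equation}

\medskip\noindent\textbf{(c) The entropy.}
Let $N_\pm=\|g\|_{L^2(\pi_{\pm1})}$. Gross's two-point inequality~\cite{G75} states that the entropy of $(N_+^2,N_-^2)$ under the uniform measure on two points is at most $\frac12(N_+-N_-)^2$. Decomposing the entropy over the two components, we obtain
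\[
\Ent_\pi(g^2)\le\tfrac12\Ent_{\pi_1}(g^2)+\tfrac12\Ent_{\pi_{-1}}(g^2)+\tfrac12(N_+-N_-)^2\,.
\]
Now $N_\pm$ is the length of the vector formed by the mean and the standard deviation of $g$ under $\pi_{\pm1}$. By the triangle inequality in $\R^2$,
\[
(N_+-N_-)^2\le\Var_{\pi_1}(g)+\Var_{\pi_{-1}}(g)+\Big(\int g\,d\pi_1-\int g\,d\pi_{-1}\Big)^2\,.
\]
Since $|\psi''|\le a\omega^r\le\frac12$, the Bakry--\'Emery criterion applies to $\pi_{\pm1}$ with constant $\frac12$. The two entropy terms therefore contribute at most $4\|\nabla g\|^2$, and the two variance terms at most $2\|\nabla g\|^2$. Combining this with~\eqref{eq:meandiff} proves the lemma.
\end{proof}

\subsection{Proof for the Upper Bound}\label{app:upper}
Here we prove Lemma~\ref{lem:poincare}. We compare $\cD$ with a quadratic form $Q$ made of translation-invariant operators and a slowly varying weight. Functions in the low spectrum of $Q$ turn out to have $r$ controlled derivatives along each axis. Interpolation then bounds their gradient at the cost $d^{1/r}$, so that PL can be applied to them.

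We first replace $x_i$ by $\sqrt{L_i}\,x_i$. In the new variables, $|\partial_i^nV|\le1$ for $2\le n\le r$, and
\begin{equation}\label{eq:scaled}
\Ent_\pi(g^2)\le\frac2m\sum_iL_i\|\partial_ig\|^2\,,\qquad\cD(u,h)=\sum_iL_i\big(\|u-h_i\|^2+\|\partial_ih_i\|^2\big)\,.
\end{equation}
Lemma~\ref{lem:basic}(a) gives $\pi(|\partial_iV|>t)\le2e^{-t^2/2}$. Fix a parameter $0<\delta\le1/(ed)$, and set
\[
D:=\sqrt{\ln(1/\delta)}\ge1\,,\qquad X_i:=D^{-1}\partial_i\,.
\]
None of the constants below depends on $\delta$.

\begin{lemma}[A slowly varying weight]\label{lem:weight}
There is a function $\rho\ge\pi$ with $\int(\rho-\pi)\,dx\le2d\delta$ such that, for all $i$ and $1\le n\le r$,
\[
|X_i^n\rho|\le C\rho\,,\qquad|X_i^n\pi|\le C\sqrt{\pi\rho}\,.
\]
\end{lemma}
\begin{proof}
Let $K_i$ be convolution along the $i$-th axis with the probability density $\vartheta(s)=\frac12\sech^2s$. Note that $\vartheta(s)\ge\frac12e^{-2|s|}$ and $|\vartheta^{(n)}|\le C\vartheta$ for $n\le r$. Define
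\[
\rho:=\prod_{i=1}^d(1+\delta K_i)\,\pi\,,\qquad\rho_i:=(1+\delta K_i)\pi\,.
\]
Then $\pi\le\rho_i\le\rho$ and $\int\rho\,dx=(1+\delta)^d\le1+2d\delta$.

Fix $x$ and put $q=|\partial_iV(x)|$. If $|s|\in[q,q+1]$ and $s\,\partial_iV(x)\le0$, then
\[
\pi(x+se_i)\ge\pi(x)\,e^{|s|q-s^2/2}\ge\pi(x)\,e^{(q^2-1)/2}\,.
\]
Hence $K_i\pi(x)\ge c\,e^{q^2/2-2q}\pi(x)\ge c\,e^{q^2/4}\pi(x)$. Moreover,
\[
(1+q/D)^{2r}\le C\big(1+\delta e^{q^2/4}\big)\,.
\]
Indeed, the left side is bounded if $q^2\le8D^2$, and otherwise $\delta e^{q^2/4}\ge e^{q^2/8}$. It follows that $(1+q/D)^{2r}\pi\le C\rho_i$ at $x$.

The chain rule gives $|X_i^n\pi|\le C(1+q/D)^r\pi$. Therefore $|X_i^n\pi|^2\le C\pi\rho_i$, which implies the second claim. It also gives $|X_i^n\pi|\le C\rho_i$. Together with $|X_i^nK_i\pi|\le CK_i\pi$, this yields $|X_i^n\rho_i|\le C\rho_i$. The first claim follows by applying the positive operator $\prod_{j\ne i}(1+\delta K_j)$. Differentiation under the convolutions is justified because $\pi$, and hence $\rho_i$, is bounded.
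\end{proof}

In particular, $\rho$ varies by at most a constant factor on any axis-parallel segment of length $1/D$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho\,dx)$, and define
\[
A_iu(x):=u(x)-\int_0^1u(x+se_i/D)\,ds\,,\qquad B_iu(x):=u(x+e_i/D)-u(x)\,.
\]
These operators are bounded on $L^2(\rho\,dx)$. On smooth functions they commute with derivatives and satisfy
\begin{equation}\label{eq:identity}
X_i=X_iA_i+B_i\,.
\end{equation}
We collect them in the $\R^{2d}$-valued operator $\bB u:=(\sqrt{L_i}A_iu,\sqrt{L_i}B_iu)_{i\le d}$, and set $Q(u):=\|\bB u\|_\rho^2$.

\begin{lemma}[Comparison]\label{lem:compare}
If $0\le u\le M$ and the $h_i$ are as in Lemma~\ref{lem:poincare}, then $Q(u)\le C\,\cD(u,h)+8d\delta\Ls M^2$.
\end{lemma}
\begin{proof}
Fix $i$ and let $\Gamma=\{|\partial_iV|\le2D\}$, so that $\pi(\Gamma^c)\le2\delta^2$. For $s\in[0,1]$ write $x^s=x+se_i/D$. On $\Gamma$ we have $\pi(x)\le e^{5/2}\pi(x^s)$. For almost every $x$,
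\[
|u(x^s)-u(x)|\le|u-h_i|(x^s)+|u-h_i|(x)+\int_0^1|\partial_ih_i|(x^t)\,dt\,.
\]
Square this and integrate against $\pi$ over $\Gamma$. The remaining mass of $\rho$ is at most $2\delta^2+2d\delta\le4d\delta$, so
\[
\int|u(x^s)-u(x)|^2\rho\,dx\le C\big(\|u-h_i\|^2+\|\partial_ih_i\|^2\big)+4d\delta M^2\,.
\]
This bounds $\|B_iu\|_\rho^2$, and by Jensen's inequality also $\|A_iu\|_\rho^2$. Multiply by $L_i$ and sum.
\end{proof}

Let $\cT$ be the span of $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$, for $\xi$ in an arbitrary finite subset of $\R^d$. This space is finite-dimensional and closed under differentiation. Define $\mathcal L:\cT\to\cT$ by
\begin{equation}\label{eq:weak}
\int\bB g\cdot\bB\phi\;\rho\,dx=\int(\mathcal Lg)\,\phi\;\pi\,dx\qquad\text{for all }\phi\in\cT\,.
\end{equation}
It is self-adjoint and nonnegative for the inner product of $L^2(\pi)$. Let $\cT_\lambda$ be the span of its eigenfunctions with eigenvalue at most $\lambda$. The next lemma is the main step. Its proof differentiates~\eqref{eq:weak} along one axis at a time, as in the energy method for elliptic regularity, and this is why mixed derivatives of $V$ never appear.

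\begin{lemma}[Gradient bound on the low spectrum]\label{lem:bernstein}
If $0<\lambda\le\frac14\min_jL_j$ and $g\in\cT_\lambda$, then
\[
\sum_jL_j\|X_jg\|^2\le C\,d^{1/r}\lambda\,\|g\|^2\,,
\]
with $C$ independent of $\cT$.
\end{lemma}
\begin{proof}
Fix $j$ and write $X=X_j$. Let $\mathcal U=\{g\in\cT_\lambda:\|g\|\le1\}$, and define the finite numbers
\[
\alpha_n:=\sup_{g\in\mathcal U}\|\bB X^ng\|_\rho\quad(0\le n\le r)\,,\qquad\beta_n:=\sqrt\lambda\,\sup_{g\in\mathcal U}\|X^ng\|_\rho\quad(1\le n\le r)\,.
\]
By~\eqref{eq:identity}, $X^n=A_jX^n+B_jX^{n-1}$. Hence
\begin{equation}\label{eq:beta}
\beta_n\le\sqrt{\lambda/L_j}\,(\alpha_n+\alpha_{n-1})\le\tfrac12(\alpha_n+\alpha_{n-1})\,.
\end{equation}

We show by induction that $\alpha_n\le C\sqrt\lambda$ for $n\le r$. For $n=0$ this is the definition of $\cT_\lambda$. Let $n\ge1$ and $g\in\mathcal U$, and write $\mathcal Lg=\lambda\tilde g$ with $\tilde g\in\mathcal U$. Take $\phi=(-1)^nX^{2n}g$ in~\eqref{eq:weak} and integrate by parts $n$ times:
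\[
\int X^n(\rho\,\bB g)\cdot\bB X^ng\,dx=\lambda\int X^n(\pi\tilde g)\,X^ng\,dx\,.
\]
There are no boundary terms, because trigonometric polynomials are bounded and $X^l\rho$, $X^l\pi$ are integrable for $l\le r$. Expand both sides by the Leibniz rule. The terms in which no derivative falls on the weight are $\|\bB X^ng\|_\rho^2$ on the left, and $\lambda\langle X^n\tilde g,X^ng\rangle\le\beta_n^2$ on the right. For $l<n$, Lemma~\ref{lem:weight} bounds the other terms:
\begin{align*}
\Big|\int(X^{n-l}\rho)\,\bB X^lg\cdot\bB X^ng\,dx\Big|&\le C\alpha_l\alpha_n\,,\\
\lambda\Big|\int(X^{n-l}\pi)\,X^l\tilde g\,X^ng\,dx\Big|&\le C\sqrt\lambda\,\|X^l\tilde g\|\,\beta_n\,.
\end{align*}
Here $\sqrt\lambda\|X^l\tilde g\|$ is at most $\sqrt\lambda$ if $l=0$, and at most $\beta_l$ if $l\ge1$. By the induction hypothesis and~\eqref{eq:beta}, all $\alpha_l,\beta_l$ with $l<n$ are at most $C\sqrt\lambda$. Taking the supremum over $g$ and using~\eqref{eq:beta} once more,
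\[
\alpha_n^2\le\beta_n^2+C\sqrt\lambda\,(\alpha_n+\beta_n)\le\tfrac14\alpha_n^2+C\sqrt\lambda\,\alpha_n+C\lambda\,.
\]
So $\alpha_n\le C\sqrt\lambda$, which completes the induction. In particular,
\begin{equation}\label{eq:top}
L_j\|X_j^rA_jg\|_\rho^2\le C\lambda\qquad\text{for all }g\in\mathcal U\text{ and all }j\,.
\end{equation}

We now use the standard interpolation inequality~\cite[Chapter 5]{AF03}: for smooth $v$ and $t\ge1$,
\[
\int_0^1(v')^2\le Ct\int_0^1v^2+Ct^{1-r}\int_0^1(v^{(r)})^2\,.
\]
Cut each line parallel to $e_j$ into segments of length $1/D$. On each of them $\rho$ is comparable to a constant, so $\|X_jv\|_\rho^2\le Ct\|v\|_\rho^2+Ct^{1-r}\|X_j^rv\|_\rho^2$. Apply this to $v=A_jg$ with $g\in\mathcal U$. By~\eqref{eq:identity} and~\eqref{eq:top},
\[
\sum_jL_j\|X_jg\|_\rho^2\le Ct\,Q(g)+Ct^{1-r}d\lambda\le C\big(t+t^{1-r}d\big)\lambda\,.
\]
Choose $t=d^{1/r}$, and recall that $\pi\le\rho$.
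\end{proof}

\begin{lemma}[Functions with small support]\label{lem:FK}
Let $u$ be bounded and vanish outside a set $\Omega$ with $\zeta:=\pi(\Omega)\in[\delta,\frac12]$. Put $s=\ln(1/\zeta)$. Then
\[
\|u\|^2\le\frac{C\,d^{1/r}D^2}{m\,s}\,Q(u)\,.
\]
\end{lemma}
\begin{proof}
Let $\lambda=c_1ms/(d^{1/r}D^2)$, with $c_1\le\frac14$. Since $s\le D^2$, Lemma~\ref{lem:basic}(b) gives $\lambda\le\frac14\min_jL_j$. By~\eqref{eq:scaled} and Lemma~\ref{lem:bernstein}, for a small enough $c_1$, every $g\in\cT_\lambda$ satisfies
\[
\Ent_\pi(g^2)\le\frac{CD^2d^{1/r}\lambda}m\|g\|^2\le\frac s{12}\|g\|^2\,.
\]
We apply the entropy inequality $\int Fg^2d\pi\le\Ent_\pi(g^2)+\|g\|^2\ln\int e^Fd\pi$ with $F=s\mathbf 1_\Omega$. Here $\ln\int e^Fd\pi=\ln(2-\zeta)\le\frac23s$, because $\zeta^2(2-\zeta)^3$ increases on $[0,\frac12]$ to the value $\frac{27}{32}$. Hence $\|g\mathbf 1_\Omega\|^2\le\frac34\|g\|^2$.

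Let $v$ be any trigonometric polynomial, choose $\cT$ containing it, and let $g$ be its $L^2(\pi)$-orthogonal projection onto $\cT_\lambda$. Then $\|g\|\le\|v\|$ and $\|v-g\|^2\le Q(v)/\lambda$. Therefore
\[
\|v\mathbf 1_\Omega\|\le\tfrac{\sqrt3}2\|v\|+\sqrt{Q(v)/\lambda}\,.
\]
Both sides are continuous on $L^2(\rho\,dx)$. Trigonometric polynomials are dense in this space: if $w$ is orthogonal to all of them, the integrable function $w\rho$ has zero Fourier transform. So the inequality holds for $v=u$, where its left side equals $\|u\|$. Rearranging proves the lemma.
\end{proof}

It remains to remove the error term of Lemma~\ref{lem:compare}. We use the dyadic truncation method of~\cite{BCLS95}, with a different $\delta$ on each level.

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
Each $h_i$ is absolutely continuous on almost every line parallel to $e_i$. So $\cD$ does not increase when the same $1$-Lipschitz function is applied to $u$ and to all the $h_i$. After subtracting a median of $u$ and taking positive and negative parts, it suffices to bound $\|u\|^2$ when $u\ge0$ and $\pi(u>0)\le\frac12$.

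For $n\in\mathbb Z$, let $F_n(z)=\min\{(z-2^n)_+,2^n\}$ and $\zeta_n=\pi(u>2^n)$. Let $\cD_n$ be the value of $\cD$ at $F_n(u)$ and $(F_n(h_i))_i$. Since $\sum_n|F_n(z)-F_n(z')|\le|z-z'|$, we have $\sum_n\cD_n\le\cD(u,h)$. Summing a geometric series shows that $N:=\sum_n4^n\zeta_n$ satisfies $\frac13\|u\|^2\le N\le\frac43\|u\|^2$.

Let $\delta_0=c_0\kappa^{-4}$, where $c_0\le1/e$ is chosen below. For each $n$ with $\zeta_n>0$, apply Lemmas~\ref{lem:FK} and~\ref{lem:compare} to $F_n(u)$, with $\Omega=\{u>2^n\}$ and $\delta=\delta_0\zeta_n$. This $\delta$ is admissible because $\kappa\ge d$. Since $D^2=s+\ln(1/\delta_0)$ and $s\ge\ln2$, we have $D^2/s\le3\ln(1/\delta_0)$. Thus
\[
4^n\zeta_{n+1}\le\|F_n(u)\|^2\le\frac{Cd^{1/r}\ln(1/\delta_0)}m\Big(\cD_n+d\Ls\delta_0\,4^n\zeta_n\Big)\,,
\]
and this also holds when $\zeta_n=0$. Summing over $n$ and using $d^{1+1/r}\kappa\le\kappa^3$,
\[
\frac N4\le\frac{Cd^{1/r}\ln(1/\delta_0)}m\,\cD(u,h)+C\kappa^3\delta_0\ln(1/\delta_0)\,N\,.
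\]
Finally, $\kappa^3\delta_0\ln(1/\delta_0)\le4\kappa^3\delta_0^{3/4}=4c_0^{3/4}$. For small $c_0$, the last term is at most $N/8$ and can be absorbed. As $\ln(1/\delta_0)\le C\ell$, the lemma follows.
\end{proof}

\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
\begin{proof}
(a) Integrate the inequality $\pi(x-te_i)\ge\pi(x)\exp(t\partial_iV(x)-L_it^2/2)$ over $x$.

(b) Expanding (a) at $t=0$ gives $\|\partial_iV\|^2\le L_i$. Let $\bar x_i$ be the mean of $x_i$ under $\pi$. Integration by parts and the Poincar\'e inequality give $1=\langle x_i-\bar x_i,\partial_iV\rangle\le\sqrt{L_i/m}$.

(c) We have $\int_{-1/2}^{1/2}V(x+se_i)\,ds\le V(x)+L_i$. Applying this in each coordinate in turn shows that the average of $V$ over the unit cube centered at $x$ is at most $V(x)+\Ls$. By Jensen's inequality, $e^{-V(x)-\Ls}\le\int e^{-V}dx=1$. So $\pi$ is bounded, and $V^2\pi$ is at most a multiple of $\sqrt\pi$. The latter is integrable by Cauchy--Schwarz, since $\int(1+|x|)^{d+1}d\pi<\infty$.
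\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}
\begin{proof}
For $y-x$ parallel to $e_i$, let
\[
R(x,y):=V(x)+\partial_iV(x)(y_i-x_i)+\tfrac\eta2(y_i-x_i)^2-V(y)\,.
\]
Then $R(x,x)=0$, and Assumption~\ref{asp:smooth} gives
\begin{equation}\label{eq:R}
\tfrac{\eta-L_i}2|y-x|^2\le R\le\tfrac{\eta+L_i}2|y-x|^2\,,\qquad|\partial_{y_i}R|\le(\eta+L_i)|y-x|\,.
\end{equation}

\medskip\noindent\textbf{(a) Existence.}
Let $\sigma$ be the law of $(x,x+T(x)e_i)$ under $\mu$, and let $\nu$ be its second marginal. After adding the finite constant $G[\mu]$, the objective in~\eqref{eq:step} becomes
\[
J(\sigma):=\int R\,d\sigma+E[\nu]\,.
\]
Consider $J$ on all couplings with first marginal $\mu$ that are supported on the closed set $\{x_{-i}=y_{-i}\}$. It is finite at the diagonal coupling and weakly lower semicontinuous. Its sublevel sets are tight, because those of the relative entropy are. So $J$ has a minimizer. Its second marginal has finite entropy relative to $\pi$, and therefore lies in $\mathcal P_2(\R^d)$.

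Up to a function of $x$ and a function of $y$, the cost $R$ equals $-(\eta x_i-\partial_iV(x))\,y_i$, and $\eta x_i-\partial_iV(x)$ is nondecreasing in $x_i$. For fixed marginals, the cost is therefore minimized by the monotone rearrangement on each line~\cite[Chapter 2]{S15}. This coupling is induced by a map, since $\mu$ has a density. Hence~\eqref{eq:step} has a minimizer, and each minimizer induces a coupling $\sigma$ that minimizes $J$. Write $\nu=h\pi$.

\medskip\noindent\textbf{(b) Mass moves toward smaller values of $h$.}
We cancel part of the transport, as in the proof of the maximum principle for the JKO scheme; see~\cite{A05}, following Otto. Let $Z$ be a Borel set of pairs, and let $f_Z\pi$ and $h_Z\pi$ be the marginals of $\sigma|_Z$, so that $f_Z\le f$ and $h_Z\le h$. Leave a fraction $t\in(0,1]$ of the mass in $Z$ at its starting point. This lowers the transport cost by $t\int_ZR\,d\sigma$ and replaces $h$ by $h^t=h+t(f_Z-h_Z)\ge0$. By minimality,
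\[
\int\frac{h^t\ln h^t-h\ln h}t\,d\pi\ge\int_ZR\,d\sigma\,.
\]
The integrand is integrable at $t=1$. By convexity, it decreases to $(f_Z-h_Z)(1+\ln h)$ as $t\downarrow0$, with the convention $0\cdot\infty=0$. Note that $h_Z\ln h$ is integrable and $\int(f_Z-h_Z)\,d\pi=0$. Monotone convergence gives
\[
\int_Z\big(\ln h(x)-\ln h(y)\big)\,d\sigma\ge\int_ZR\,d\sigma\,.
\]
Since $Z$ is arbitrary, $h(x)\ge e^{R(x,y)}h(y)$ for $\sigma$-almost every $(x,y)$. In particular,
\begin{equation}\label{eq:downhill}
h(x)-h(y)\ge R(x,y)\,h(y)\ge0\,.
\end{equation}
For $M>0$, put $h_M=\min\{h,M\}$. Integrating $h_M(y)\le h_M(x)$ against $\sigma$ gives $\|h_M\|^2\le\langle h,h_M\rangle\le\langle f,h_M\rangle$. Letting $M\to\infty$, we find $\|h\|\le\|f\|$. We may now integrate~\eqref{eq:downhill}:
\begin{equation}\label{eq:cross}
\|f\|^2-\|h\|^2-\|f-h\|^2=2\langle f-h,h\rangle\ge2\int R(x,y)\,h(y)\,d\sigma\ge0\,.
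\end{equation}
This proves~\eqref{eq:dissip}.

\medskip\noindent\textbf{(c) The derivative of $h$.}
For $\xi\in C_c^\infty(\R^d)$, move the endpoint $y$ to $y+t\xi(y)e_i$. The derivative of $J$ at $t=0$ vanishes, so by the change of variables formula,
\[
\int\partial_{y_i}R(x,y)\,\xi(y)\,d\sigma+\int(\xi\,\partial_iV-\partial_i\xi)\,d\nu=0\,.
\]
With $w(y):=\mathbb E_\sigma[\partial_{y_i}R\mid y]$, this says that $\partial_i(h\pi)=-(\partial_iV+w)h\pi$ in the sense of distributions. Since $\pi$ is positive and $C^1$, we get $\partial_ih=-wh$. For $\eta=2L_i$, \eqref{eq:R} gives $|\partial_{y_i}R|^2\le18L_iR$. By Jensen's inequality,
\[
\|\partial_ih\|^2=\int w^2h\,d\nu\le18L_i\int R(x,y)\,h(y)\,d\sigma\,.
\]
Together with~\eqref{eq:cross}, this proves~\eqref{eq:dissip2}.
\end{proof}

The same proof covers the full proximal-gradient step, with $\eta=2L$, when $\|\nabla^2V\|_{\rm op}\le L$. All coordinates are then free to move. In part (a), Brenier's theorem replaces the monotone rearrangement, after the bi-Lipschitz change of variables $x\mapsto\eta x-\nabla V(x)$. Parts (b) and (c) give $\chi^2[\mu]-\chi^2[\nu]\ge\|\nabla h\|^2/(9L)$. By the Poincar\'e inequality, $\chi^2[\nu]\le(1+\frac m{9L})^{-1}\chi^2[\mu]$. This is the rate used at the end of Section~\ref{sec:lower}.

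\begin{thebibliography}{99}\small
\bibitem{AF03} R.~A. Adams and J.~J.~F. Fournier. \emph{Sobolev Spaces}, 2nd edition. Academic Press, 2003.
\bibitem{A05} M.~Agueh. Existence of solutions to degenerate parabolic equations via the Monge--Kantorovich theory. \emph{Adv. Differential Equations} 10, 2005.
\bibitem{ALZ24} F.~Ascolani, H.~Lavenant and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
\bibitem{BCLS95} D.~Bakry, T.~Coulhon, M.~Ledoux and L.~Saloff-Coste. Sobolev inequalities in disguise. \emph{Indiana Univ. Math. J.} 44, 1995.
\bibitem{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{CM10} D.~Chafa\"i and F.~Malrieu. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 46, 2010.
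\bibitem{GDK25} A.~Goyal, G.~Deligiannidis and N.~Kantas. Mixing time bounds for the Gibbs sampler under isoperimetry. arXiv:2506.22258, 2025.
\bibitem{G75} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
\bibitem{JKO98} R.~Jordan, D.~Kinderlehrer and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29, 1998.
\bibitem{KNS16} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{KV26} Y.~Kook and S.~S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878, 2026.
\bibitem{MS14} G.~Menz and A.~Schlichting. Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape. \emph{Ann. Probab.} 42, 2014.
\bibitem{N12} Yu.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.} 22, 2012.
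\bibitem{P26} S.~Power. Non-uniform random scans in Gibbs sampling and CAVI. arXiv:2609.00408, 2026.
\bibitem{Q26} Q.~Qin. Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513, 2026.
\bibitem{SKL20} A.~Salim, A.~Korba and G.~Luise. The Wasserstein proximal gradient algorithm. \emph{NeurIPS}, 2020.
\bibitem{S15} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.
\bibitem{XL26} Y.~Xu and Q.~Li. Random coordinate descent on the Wasserstein space of probability measures. arXiv:2604.01606, 2026.
\bibitem{YCY24} R.~Yao, X.~Chen and Y.~Yang. Wasserstein proximal coordinate gradient algorithms. \emph{J. Mach. Learn. Res.} 25, 2024.
\end{thebibliography}

\end{document}
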